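\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\hN}{\widetilde{N}}
\newcommand{\otilde}{\widetilde{O}}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\mainalg}{\textsc{Trim}}
\newcommand{\listalg}{\textsc{List}}

\title{Simpler Proofs for Approximating the Degree Distribution\\
using One Trimmed Vertex Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree distribution of a graph is hard to learn from samples, because its
tail may consist of very few vertices. Eden, Jain, Pinar, Ron, and Seshadhri
gave a bicriteria approximation of the whole cumulative distribution, at a cost
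governed by two fatness indices $h$ and $z$. Their bounds are
$\otilde(n/h+m/z^2)$ queries when degrees can be queried, and $\otilde(m/z)$
when only random vertices and random neighbors are available.

We give a short, self-contained proof of their theorem, using a modified
algorithm. It draws one uniform sample of vertices and deletes the few entries
of largest degree. A single lemma about this sample serves both query models.
As in the original theorem, the graph is simple and has $m=\Omega(n)$ edges,
and the algorithm is given $n$ and sample budgets suited to the graph. We match
the first bound, including its dependence on accuracy and confidence, and
improve the second from $O(\eps^{-4}(m/z)\log^2(n/\delta))$ to
$O(\eps^{-2}(m/\max(h,z))\log^2(n/\delta))$ expected queries.
\end{abstract}

\section{Introduction}

One of the first things measured about a large network is how many vertices it
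has of each degree. Typically most degrees are small and a few are enormous. A
uniform sample of vertices describes the former well and misses the latter.
Following edges finds the large degrees, but with a bias that has to be undone.

Eden, Jain, Pinar, Ron, and Seshadhri~\cite{EJPRS} combined the two kinds of
samples in an algorithm called SADDLES, which is accurate at every scale of the
distribution. Their analysis has several interacting layers: a randomized choice
between two estimators, correlated edge samples, approximate degrees, and
amplification by medians. This paper is about the following question.

\emph{Can the accuracy at all degrees be traced to one elementary fact about
one vertex sample?}

\subsection{Problem description}

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices and
$m\ge n/2$ edges. (The assumption in~\cite{EJPRS} is $m\ge n$.) Vertex $v$ has
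neighborhood $\Gamma(v)$ and degree $d_v$. For real $x$, let
$V_x=\{v: d_v\ge x\}$ and $N(x)=|V_x|$. The sequence $N(1),\dots,N(n)$ is the
\emph{complementary cumulative degree histogram}, or ccdh.

\begin{definition}[\cite{EJPRS}]
A sequence $\hN$ is an \emph{$(\eps,\eps)$-estimate} of the ccdh if
\[
(1-\eps)N((1+\eps)d)\le \hN(d)\le(1+\eps)N((1-\eps)d)
\qquad\text{for } d=1,\dots,n .
\]
\end{definition}

\noindent\textbf{The query model.} The algorithm knows $n$ and accesses $G$ in
one of the two models of~\cite{EJPRS}.
\begin{itemize}
\item \textbf{The Standard Model (SM).} A query asks for a uniform vertex, a
uniform neighbor of a given vertex, or the degree of a given vertex.
\item \textbf{The Hidden Degrees Model (HDM).} Only the first two kinds of
query may be used.
\end{itemize}
Each query uses fresh randomness. A neighbor query at an isolated vertex returns
nothing.

\subsection{Our contributions}

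The main theorem of~\cite{EJPRS} (Theorem~3.1 there) asserts the existence of an
algorithm with certain guarantees. We prove it for a variant of SADDLES that we
call \mainalg.
\begin{itemize}
\item \textbf{One sample and one lemma.} The core of the proof is a Chernoff
bound for the number of sampled vertices in each of $2n$ fixed sets. We need no
vertex weight function, no statistical test to select an estimator, and no
median of repeated runs.
\item \textbf{Hidden degrees become the easier case.} In the HDM, accuracy
follows from that lemma in a few lines. The birthday paradox estimator of Ron
and Tsur~\cite{RT} is not used, so its errors need not be carried through the
analysis. The query bound improves by a factor of at least $\eps^{-2}$.
\item \textbf{No comparison between the indices.} The original HDM count uses an
inequality between the two indices below that fails for some graphs (see
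\S\ref{sec:indices}). Our proof covers those graphs as well.
\end{itemize}

\subsection{Theoretical results in detail}

\begin{definition}[\cite{EJPRS}]
The \emph{$h$-index} is the largest integer $h$ with $N(h)\ge h$. The
\emph{$z$-index} is the minimum of $\sqrt{d\,N(d)}$ over integers $d\ge1$ with
$N(d)>0$.
\end{definition}

The following is the short form of Theorem~\ref{thm:main}. The notation
$\otilde$ hides factors polynomial in $1/\eps$ and $\log n$.

\begin{theorem}
Given $n$ and the sample budgets specified in Theorem~\ref{thm:main}, \mainalg{}
outputs an $(\eps,\eps)$-estimate of the ccdh with high probability. It makes
$\otilde(n/h+m/z^2)$ queries in the SM, and $\otilde(m/\max(h,z))$ queries in
expectation in the HDM.
\end{theorem}

\subsection{Challenges and Main Idea}

A uniform sample $R$ of about $n/h$ vertices measures the size of any fixed set
with at least $h$ elements. For $d\le h$, the set $V_d$ is that large, so $R$
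measures $N(d)$. For $d>h$, every $u\in V_d$ has a neighborhood that large, so
$R$ measures $d_u$, even if $u$ was never sampled. The tail of the distribution
is therefore recorded in the edges leaving $R$. In the HDM the budget lets us
read all these edges, and in the SM we subsample them.

The obstacle is that $R$ may contain a vertex of huge degree, whose edges would
swamp the subsample. Markov's inequality excludes this only with constant
probability. Instead, we delete the $t$ entries of largest degree, where $t$ is
the additive error in the Chernoff bound. This changes each count by at most
$t$, which is harmless. It also \emph{cancels} the additive error in the upper
bound on the count of every $V_d$. Summing those upper bounds over $d$ then
controls the total degree of the sample, with no further appeal to probability.

\subsection{Related Work}

The problem, the indices, and the form of both SM estimators are
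from~\cite{EJPRS}, which contains the only earlier proof of the theorem that we
know of. Its method of drawing edges out of a vertex sample is due to Eden,
Levi, Ron, and Seshadhri~\cite{ELRS} and Eden, Ron, and Seshadhri~\cite{ERS17}.

The closest later work is by Bishnu, Chanda, and Mishra~\cite{BCM}. They give a
short analysis of an $\otilde((n+m)/h)$-query algorithm, along with lower bounds.
Like them, we separate head from tail at a fixed degree, and our HDM estimator,
like theirs, counts the vertices of large estimated degree. Their algorithm uses
degree queries and uniform \emph{edge} queries, so it runs in neither of our
models. Their term $m/h$ is also never smaller than $m/z^2$.

The two properties in Lemma~\ref{lem:core} are close to those of the ``good''
sets of Eden, Mossel, and Rubinfeld~\cite[Definition~3.4]{EMR}, which build
on~\cite{ERS18}. There, the total degree is controlled by drawing several
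samples and testing each against an estimate of the average degree. Trimming
replaces that step. Avrachenkov et al.~\cite{ALOS} find high-degree vertices by
counting their appearances in the neighbor lists of random vertices, and our HDM
estimator uses the same counts.

Trimming itself is classical in statistics; see Lugosi and Mendelson~\cite{LM}
for its use in high-confidence mean estimation. Setting aside the largest
degrees is also a familiar step in estimating the average
degree~\cite{ERS17}. The Chernoff and coupon collector arguments in the next
section are standard, and we include them for completeness.

\section{Preliminaries}

Fix $\eps,\delta\in(0,1)$; a larger $\eps$ only weakens the guarantee. Set
\[
\alpha=\eps/6,\qquad t=\lceil\alpha^{-1}\ln(6n/\delta)\rceil,\qquad
L=t/\alpha=\Theta(\eps^{-2}\log(n/\delta)).
\]
For a list $R$ of vertices, $R(A)$ is the number of its entries in the set $A$,
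and $d_R$ is the sum of the degrees of its entries. Both count repetitions.

\begin{theorem}[Chernoff bound]\label{thm:chernoff}
If $X$ is a sum of independent random variables $X_i\in[0,B]$ and $\mu=\EX[X]$,
then $\Pr[\,|X-\mu|>\alpha\mu+tB\,]\le 2e^{-\alpha t}\le\delta/(3n)$.
\end{theorem}

\begin{proof}
Rescale so that $B=1$, and let $s=\pm\alpha$. Since $e^y\le1+y+y^2$ for
$|y|\le1$, we have $e^{sX_i}\le1+(s+\alpha^2)X_i$. Hence
$\EX[e^{s(X-\mu)}]\le e^{\alpha^2\mu}$, and so
$\Pr[s(X-\mu)>\alpha^2\mu+\alpha t]\le e^{-\alpha t}$.
\end{proof}

\subsection{A property of the fatness indices}\label{sec:indices}

\begin{claim}\label{clm:head}
If $d$ is a positive integer, $d\le\theta\le\max(h,z)$, and $N(d)>0$, then
$N(d)\ge\theta$.
\end{claim}

\begin{proof}
If $\theta\le h$, then $N(d)\ge N(h)\ge h\ge\theta$. If $\theta\le z$, then
$N(d)\ge z^2/d\ge\theta$.
\end{proof}

We work with $\max(h,z)$ because the inequality $z\le h$, stated
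in~\cite[\S2.1]{EJPRS}, can fail. The $n$-cycle has $h=2$ and $z=\sqrt n$, so
drawing $n/h$ vertices would already exceed the HDM bound of $\otilde(m/z)$.

\subsection{Listing neighbors in the HDM}

Let $\lambda=\lceil\ln(3n^2/\delta)\rceil$. The procedure \listalg$(v)$
repeatedly queries a random neighbor of $v$. When it holds $k$ distinct
neighbors and $(k+1)\lambda$ consecutive queries have produced nothing new, it
stops and returns them.

\begin{claim}\label{clm:list}
\listalg$(v)$ returns $\Gamma(v)$ with probability at least $1-\delta/(3n)$, and
makes $O((d_v+1)\lambda)$ queries in expectation.
\end{claim}

\begin{proof}
While $k<d_v$, a query finds a new neighbor with probability
$1-k/d_v\ge1/(k+1)$. The procedure thus stops at this $k$ with probability at
most $e^{-\lambda}\le\delta/(3n^2)$, and there are fewer than $n$ such $k$. The
expected number of queries is at most
$\sum_{k<d_v}d_v/(d_v-k)+(d_v+1)\lambda\le d_v(1+\ln n)+(d_v+1)\lambda$.
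\end{proof}

\section{The Main Result and \mainalg}

\begin{theorem}\label{thm:main}
Let $G$ be a simple graph with $m\ge n/2$. Suppose \mainalg{} is given
$n,\eps,\delta$, an integer $r\ge Ln/\max(h,z)$ and, in the SM, an integer
$q\ge3Lm/z^2$. Then with probability at least $1-\delta$ it outputs an
$(\eps,\eps)$-estimate of the ccdh. When $r$ and $q$ are within a constant
factor of these lower bounds, the number of queries is as follows.
\begin{itemize}
\item SM: $O\big((n/\max(h,z)+m/z^2)\,\eps^{-2}\log(n/\delta)\big)$, on every
run.
\item HDM: $O\big((m/\max(h,z))\,\eps^{-2}\log^2(n/\delta)\big)$, in
expectation.
\end{itemize}
\end{theorem}

Theorem~3.1 of~\cite{EJPRS} has the same accuracy guarantee, with expected costs
$O((n/h+m/z^2)\eps^{-2}\log(n/\delta))$ and
$O((m/z)\eps^{-4}\log^2(n/\delta))$. It also takes its budgets as input: for a
large constant $c$, it asks for $c\log(n/\delta)$ rounds, each with
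$c\eps^{-2}n/h$ vertex samples and $c\eps^{-2}m/z^2$ edge samples. The totals
over all rounds satisfy our conditions on $r$ and $q$.

\begin{framed}
\noindent\textbf{Algorithm} \mainalg$(r,q)$. Let $p=r/n$ and $\theta=L/p$. The
output is $\hN(1),\dots,\hN(n)$.
\begin{enumerate}
\item \textbf{Sample.} Draw a list $S$ of $r$ independent uniform vertices. In
the SM, query their degrees. In the HDM, run \listalg{} once on each distinct
vertex of $S$, to get its neighbors and its degree.
\item \textbf{Trim.} Sort $S$ by decreasing degree and delete the first $t$
entries. Call the remaining list $R$.
\item \textbf{Head.} For $d\le\theta$, set $\hN(d)=R(V_d)/p$.
\item \textbf{Tail, HDM.} Let $\hat d_u=R(\Gamma(u))/p$. For $d>\theta$, set
$\hN(d)=|\{u:\hat d_u\ge d\}|$.
\item \textbf{Tail, SM.} Independently for $j=1,\dots,q$, choose an entry $v$ of
$R$ with probability $d_v/d_R$, query a random neighbor $u_j$ of $v$, and query
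its degree. (Take no samples if $d_R=0$.) For $d>\theta$, set
\[
\hN(d)=\frac{d_R}{pq}\sum_{j:\,u_j\in V_d}\frac1{d_{u_j}} .
\]
\end{enumerate}
\end{framed}

Step~2 is possible because $\max(h,z)\le n$ gives $r\ge L>t$. Step~4 needs no
queries: $R(\Gamma(u))$ is the number of entries of $R$ whose neighbor list
contains $u$, and a vertex in none of these lists has $\hat d_u=0$.

\paragraph{The core bound.} The next lemma, proved in \S\ref{sec:analysis}, is
all we need to know about $R$.

\begin{lemma}\label{lem:core}
Let $R$ be obtained from $S$ by trimming according to the true degrees. With
probability at least $1-2\delta/3$, both of the following hold.
\begin{enumerate}
\item[(a)] For each of the sets $A=V_d$ $(1\le d\le n)$ and $A=\Gamma(u)$
$(u\in V)$,
\[
\big|R(A)/p-|A|\big|\le(\eps/2)\max(|A|,\theta).
\]
\item[(b)] $d_R\le3pm$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
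Fix a sample $S$ for which (a) and (b) hold. It suffices to show that, given
$S$, the algorithm fails with probability at most $\delta/3$. In the HDM, there
are at most $n$ calls to \listalg. By Claim~\ref{clm:list} they all succeed
except with probability $\delta/3$, and we assume that they do.

\emph{Head.} Let $d\le\theta$. If $N(d)=0$, then $\hN(d)=0$. Otherwise
Claim~\ref{clm:head} gives $N(d)\ge\theta$, since the condition on $r$ says that
$\theta\le\max(h,z)$. Then (a) gives $|\hN(d)-N(d)|\le(\eps/2)N(d)$.

\emph{Tail, HDM.} Let $d>\theta$, and apply (a) to $\Gamma(u)$. If
$d_u\ge(1+\eps)d$, then $\hat d_u\ge(1-\eps/2)(1+\eps)d\ge d$. If
$d_u<(1-\eps)d$, then $\hat d_u\le d_u+\eps d/2<d$. Hence
$N((1+\eps)d)\le\hN(d)\le N((1-\eps)d)$.

\emph{Tail, SM.} Let $d>\theta$. If $N(d)=0$, then $\hN(d)=0$, so suppose
$N(d)>0$. By (a), the ratio $R(\Gamma(u))/(p\,d_u)$ is within $\eps/2$ of $1$
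for every $u\in V_d$. In particular $d_R>0$. Each entry $v$ of $R$ adjacent to
$u$ contributes $(d_v/d_R)(1/d_v)$ to $\Pr[u_j=u]$, so this probability is
$R(\Gamma(u))/d_R$. Therefore
\[
\mu:=\EX[\hN(d)]=\sum_{u\in V_d}\frac{R(\Gamma(u))}{p\,d_u}
\qquad\text{satisfies}\qquad |\mu-N(d)|\le(\eps/2)N(d).
\]
Moreover, $\hN(d)$ is a sum of $q$ independent terms in $[0,B]$, where
\[
B=\frac{d_R}{pqd}\le\frac{3m}{qd}\le\frac{z^2}{Ld}\le\frac{N(d)}{L}
\]
by (b), the condition on $q$, and the definition of $z$. By
Theorem~\ref{thm:chernoff}, except with probability $\delta/(3n)$,
\[
|\hN(d)-\mu|\le\alpha\mu+tB\le2\alpha N(d)+\alpha N(d)=(\eps/2)N(d),
\]
and then $|\hN(d)-N(d)|\le\eps N(d)$. A union bound over at most $n$ values of
$d$ finishes this case.

\emph{Queries.} In the SM the algorithm makes at most $2r+2q$ queries. For the
HDM we drop the conditioning on $S$. A uniform vertex has expected degree
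$2m/n\ge1$, so by Claim~\ref{clm:list} the expected number of queries is
$O(r\lambda m/n)$. Substituting $r$, $q$, $L$, and
$\lambda=O(\log(n/\delta))$ gives the stated bounds.
\end{proof}

\section{Analysis of the Trimmed Sample}\label{sec:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
For a fixed set $A$, the count $S(A)$ is a sum of independent indicators and has
mean $p|A|$. By Theorem~\ref{thm:chernoff} and a union bound, with probability
at least $1-2\delta/3$ all $2n$ sets in (a) satisfy
\begin{equation}\label{eq:count}
\big|S(A)-p|A|\big|\le\alpha p|A|+t .
\end{equation}
Both parts follow from~\eqref{eq:count}.

(a) Trimming changes a count by at most $t$, and $t/p=\alpha\theta$. Hence
\[
\big|R(A)/p-|A|\big|\le\alpha|A|+2\alpha\theta\le(\eps/2)\max(|A|,\theta).
\]

(b) The entries of $S$ in $V_d$ come first in the sorted order, so
\[
R(V_d)=\max\big(0,\,S(V_d)-t\big)\le(1+\alpha)\,p\,N(d).
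\]
A vertex $v$ belongs to exactly $d_v$ of the sets $V_1,\dots,V_n$. Summing over
$d$ therefore gives
\[
d_R=\sum_{d=1}^nR(V_d)\le(1+\alpha)\,p\sum_{d=1}^nN(d)
=(1+\alpha)\,2pm\le3pm. \qedhere
\]
\end{proof}

\end{document}
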